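# A tight conditional lower bound on the cost of computing an error bound for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

For a linear complementarity problem with a **P**-matrix of order $n$, the best error bound factor valid for all constant vectors is that of Chen and Xiang. Dussault and Gilbert showed that it can be computed by inverting $2^n$ matrices, and they raised the question of a faster method. We prove that, under the strong exponential time hypothesis, the base 2 cannot be lowered. This remains true if the matrix is symmetric positive definite and if the factor may be overestimated $2^{n^c}$ times, for any fixed $c$. Under the same hypothesis, the base 2 is also optimal for recognizing **P**-matrices and for deciding whether a general linear complementarity problem has a solution. The results come from unconditional reductions, which encode a $k$-CNF formula on $\nu$ variables, for fixed $k$, in matrices of order only $\nu+2$.

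**Keywords:** Complexity, error bound, extreme diagonal matrix, linear complementarity problem, P-matrix, regularized least-squares, strong exponential time hypothesis, Vandermonde matrix.

**AMS MSC 2020:** 15A60, 65F35, 68Q17, 90C33, 90C60.

## 1 Introduction

An error bound can certify the accuracy of an approximate solution only if its constant can be evaluated. For the linear complementarity problem with a **P**-matrix, the best constant is given by a finite but exponentially long formula. This paper determines, under a standard complexity hypothesis, whether that length can be substantially reduced.

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for an $x\in\mathbb R^n$ such that

$$0\leqslant x\perp (Mx+q)\geqslant 0. \tag{1.1}$$

It has exactly one solution $\bar x$ for each $q$ if and only if $M$ belongs to the class $\mathbf P$ of matrices with positive principal minors [5]. Let $[0,I]$ be the set of diagonal matrices with diagonal in $[0,1]^n$, and put $C_D:=I-D+DM$. For $M\in\mathbf P$, Chen and Xiang [3; 2006] obtained the error bound

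$$\|x-\bar x\|_\infty\leqslant\beta(M)\,\|\min(x,Mx+q)\|_\infty,\qquad \beta(M):=\max_{D\in[0,I]}\|C_D^{-1}\|_\infty. \tag{1.2}$$

Dussault and Gilbert [9; 2021] proved, for a more general form of (1.1), that

$$\beta(M)=\max_{D\in\operatorname{ext}[0,I]}\|C_D^{-1}\|_\infty, \tag{1.3}$$

where $\operatorname{ext}[0,I]$ consists of the $2^n$ diagonal matrices with diagonal in $\{0,1\}^n$. Zamani and Hladík [21] have a similar formula for absolute value equations.

No factor smaller than $\beta(M)$ is valid in (1.2) for all $q$. Indeed, let $D\in\operatorname{ext}[0,I]$, let $e$ be the vector of ones, and choose $q$ so that $\bar x=De$ and $M\bar x+q=(I-D)e$. Near $\bar x$, the residual in (1.2) is then $C_D(x-\bar x)$. The many matrix-dependent factors in the literature, such as those of [16, 14], are therefore upper estimates of $\beta(M)$.

Dussault and Gilbert end their paper by wondering whether a dedicated algorithm, or a special matrix class, could avoid the enumeration in (1.3) [9; section 4.4]. The same question arises for their standing assumption, since the recursive **P**-matrix test of Tsatsomeros and Li [18] takes $O(2^n)$ operations.

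Several hardness results surround these questions. Recognizing **P**-matrices is coNP-complete [6, 17], and deciding the solvability of (1.1) is NP-complete [4]. The condition number of an absolute value equation is NP-hard to compute [21]. Some condition numbers of linear optimization are NP-hard to approximate even within exponential factors [13, 19]. Recently, Ma, Végh and Vladu [15; 2026] added hardness results for sufficient matrices and their handicap. These results rest on maximum cut or subset sum problems, both of which can be solved with an exponential base smaller than 2 [20, 10]. They do not exclude computing $\beta(M)$ in time $1.1^n$, say.

We use the *strong exponential time hypothesis* (SETH) [11]: for every $\varepsilon>0$, there is a $k$ such that the satisfiability of $k$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. Let $L$ be the bitlength of the data, assumed to be integers. We show that, *under SETH and for any $\varepsilon\in(0,1)$, none of the following tasks can be done in time $2^{(1-\varepsilon)n}L^{O(1)}$:*

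- for a symmetric positive definite $M$, find a number between $\beta(M)$ and $2^{n^c}\beta(M)$, where $c$ is any fixed positive integer (theorem 3.4);
- decide whether $M\in\mathbf P$ (proposition 4.1);
- for an arbitrary $M$, decide whether (1.1) has a solution (proposition 4.2).

Enumeration does each task in time $2^nL^{O(1)}$, so these bounds are tight in the base of the exponential. As far as we know, they are the first such bounds for these problems.

The difficulty is to spend only one row of $M$ per Boolean variable, although each variable occurs in many clauses. We let all the occurrences of a variable share the same index. This creates unwanted cross terms, some of them much larger than the useful ones. However, all the terms can be gathered in a bounded number of digits of one real number, and the unwanted digits can be guessed. What remains is an approximate equality test, which a symmetric positive definite matrix can perform with two more rows.

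Some ingredients are classical. Blocks of prescribed Hamming weight appear in [8], and the packing of constraints in digits appears in [1]. Probing a sparse matrix through a coloring goes back to [7]. Nearly singular submatrices are the source of the gaps in [13, 19].

Section 2 gathers preliminary facts on satisfiability and regularized least-squares. Section 3 builds the reduction and proves the lower bound for $\beta(M)$. Section 4 derives the other two bounds and discusses the limits of the results.

### Notation

We write $[i:j]$ for the set of integers from $i$ to $j$, and $e^j$ for the $j$th basis vector. A norm without subscript is the Euclidean or spectral norm. The matrix formed by the columns of $U$ with indices in $J$ is $U_J$. The usual conventions apply to empty matrices, and $0^0:=1$.

## 2 Background

This section prepares the two ends of the reduction. Lemma 2.1 replaces a formula by sparse polynomials. Lemmas 2.2 and 2.3 express the factor $\beta$ of certain matrices through least-squares problems.

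### 2.1 Sparse satisfiability

Consider a polynomial with integer coefficients

$$\Phi(\sigma)=c_\varnothing+\sum_{T\in\mathcal T}c_T\prod_{j\in T}\sigma_j,\qquad \sigma\in\{0,1\}^\nu, \tag{2.1}$$

where $\mathcal T$ is a family of nonempty subsets of $[1:\nu]$. We call it *$(k,d)$-sparse* if $|T|\leqslant k$ and $|c_T|\leqslant d$ for all $T\in\mathcal T$, and if each index belongs to at most $d$ sets of $\mathcal T$. A partition of $[1:\nu]$ into *blocks* is *$b$-admissible* if each block has at most $b$ elements and meets each $T\in\mathcal T$ in at most one element.

**Lemma 2.1 (sparsification)** *For all $k\geqslant1$ and $\varepsilon>0$, there is an integer $d$ with the following properties.*

1) *From a $k$-CNF formula on $\nu$ variables, one can compute in time $2^{\varepsilon\nu}\nu^{O(1)}$ at most $2^{\varepsilon\nu}$ polynomials that are $(k,d)$-sparse. The formula is satisfiable if and only if one of them has a zero in $\{0,1\}^\nu$.*

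2) *For each of these polynomials and each $b\geqslant1$, one can compute in polynomial time a $b$-admissible partition with at most $\nu/b+kd+1$ blocks.*

Proof. 1) We use the sparsification lemma of Impagliazzo, Paturi and Zane [12], in the form stated in [11]. In time $2^{\varepsilon\nu}\nu^{O(1)}$, it writes the formula as a disjunction of at most $2^{\varepsilon\nu}$ $k$-CNF formulas on the same variables. In each of them, every variable occurs in at most $d_0=d_0(k,\varepsilon)$ clauses.

For each such formula, delete the tautological clauses and repeated literals, and let $\Phi$ count the falsified clauses. Each clause contributes a product of at most $k$ factors $\sigma_j$ or $1-\sigma_j$. Expanding gives (2.1) with $d:=2^kd_0$.

2) Join two indices when they belong to a common $T$. This graph has degree at most $kd$, so it can be colored greedily with $kd+1$ colors. Cut each color class into blocks of size $b$ and at most one smaller block. □

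### 2.2 Regularized least-squares on a subset of columns

Let $U$ be a matrix and let $g$ be a vector with one component per row of $U$. For a set $J$ of column indices, let $z^J$ minimize $\|g-Uz\|^2+\|z\|^2$ among the vectors $z$ that vanish outside $J$. Thus

$$(z^J)_J=(I+U_J^{\mathsf T}U_J)^{-1}U_J^{\mathsf T}g. \tag{2.2}$$

**Lemma 2.2 (residual identities)** *With $z:=z^J$ and $y:=g-Uz$, one has*

$$U_J^{\mathsf T}y=z_J\qquad\text{and}\qquad \|y\|^2+\|z\|^2=g^{\mathsf T}y\leqslant\|g\|^2. \tag{2.3}$$

Proof. The first identity restates (2.2). It gives $g^{\mathsf T}y=(y+Uz)^{\mathsf T}y=\|y\|^2+\|z\|^2$. Hence $\|y\|^2\leqslant\|g\|\,\|y\|$, so that $\|y\|\leqslant\|g\|$ and $g^{\mathsf T}y\leqslant\|g\|^2$. □

**Lemma 2.3 (factor of a regularized Gram matrix)** *Suppose that $U$ has $n-1$ columns, of norm at most $H$, where $H\geqslant1$. For $\Lambda>0$, define*

$$\hat U:=\begin{pmatrix}U&\Lambda g\end{pmatrix},\qquad M:=I+\hat U^{\mathsf T}\hat U,\qquad \zeta:=\max_J\|z^J\|_\infty .$$

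*Then*

$$\Lambda\zeta\leqslant\beta(M)\leqslant\Lambda\zeta+nH. \tag{2.4}$$

Proof. Let $D\in\operatorname{ext}[0,I]$ and $J:=\{j:D_{jj}=1\}$. Listing the indices of $J$ first, one has

$$C_D^{-1}=\begin{pmatrix}M_{JJ}^{-1}&-M_{JJ}^{-1}M_{JJ^c}\\0&I\end{pmatrix}. \tag{2.5}$$

Since $M_{JJ}\succeq I$, the entries of $M_{JJ}^{-1}$ have modulus at most 1. For $j\notin J$, the vector $M_{JJ}^{-1}M_{Jj}$ is given by (2.2) with $(\hat U,\hat U_j)$ in place of $(U,g)$. By lemma 2.2, its norm is at most $H$ when $j$ is not the last index. When $j$ is the last index, this vector is $\Lambda(z^J)_J$.

All the entries of $C_D^{-1}$ therefore have modulus at most $H$, except the entries $-\Lambda z^J_i$. These appear in the last column when $J$ omits the last index. Now (2.4) follows from (1.3). □

**Example 2.4 (a two-sided test)** Take $U=(\omega)$ and $g=(1)$. Then $\zeta=|\omega|/(1+\omega^2)$. For large $\Lambda$, the ratio $\beta(M)/\Lambda$ is close to $1/2$ when $\omega$ is close to 1. It is small when $|\omega|$ is large, whatever the sign of $\omega$. This is how a maximum such as (1.3) can test an approximate equality. □

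## 3 Cost of the error bound factor

In sections 3.1 and 3.2, we fix a $(k,d)$-sparse polynomial $\Phi$ and a $b$-admissible partition. The constants in $O(\cdot)$, and the threshold implied by "$\nu$ large", depend only on $k$, $d$ and $b$.

### 3.1 Reading a polynomial in a resolvent

Set

$$m:=k(k+1)(kbd+1),\qquad K:=k+2,\qquad N:=K^{m+1}.$$

We shall construct a matrix $E(s)$ of order $\nu$ and two vectors $u(s)$ and $v(s)$, all depending on a scalar $s$. Given a matrix $\Pi$ and vectors $u^0$ and $v^0$, we consider the expansion at $s=0$ of

$$f(s):=\bigl(u^0+u(s)\bigr)^{\mathsf T}\bigl(I-\Pi E(s)\bigr)^{-1}\Pi\,\bigl(v^0+v(s)\bigr)=\sum_{p\geqslant0}f_p\,s^p. \tag{3.1}$$

**Lemma 3.1 (encoding)** *One can compute in polynomial time $E(s)$, $u(s)$, $v(s)$ and a set $\mathcal E\subseteq[1:N-1]$ with the following properties.*

1) *The entries of $E$, $u$ and $v$ are integer polynomials of degree less than $N$. For complex $|s|\leqslant1$,*

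$$\|E(s)\|,\quad \|E(s)\|_\infty,\quad \|u(s)\|_\infty,\quad \|v(s)\|_\infty\quad\text{are }O(|s|). \tag{3.2}$$

2) *If $\Pi$ is block diagonal for the partition and its diagonal is $\sigma\in\{0,1\}^\nu$, then, for any $u^0$ and $v^0$,*

$$\Phi(\sigma)=c_\varnothing+\sum_{p\in\mathcal E}f_p. \tag{3.3}$$

Proof. 1) A set $T\in\mathcal T$ meets at most $k$ blocks, and a block meets at most $bd$ sets of $\mathcal T$. A greedy coloring, refined by cardinality, therefore splits $\mathcal T$ into at most $k(kbd+1)$ classes $\mathcal T_i$ such that

- all the sets of $\mathcal T_i$ have the same cardinality $k_i$;
- no block meets two sets of $\mathcal T_i$.

Call *label* a pair $(i,l)$ with $l\in[0:k_i]$. There are at most $m$ labels. Give them distinct numbers $\iota(i,l)\in[0:m-1]$ and the exponents

$$\alpha(i,l):=K^m+K^{\iota(i,l)}.$$

Start from $E=0$ and $u=v=0$. For each class $\mathcal T_i$ and each $T=\{j_1,\dots,j_{k_i}\}\in\mathcal T_i$, add

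$$\begin{aligned}
&s^{\alpha(i,0)}\,e^{j_1}&&\text{to }v(s),\\
&s^{\alpha(i,l)}\,e^{j_{l+1}}(e^{j_l})^{\mathsf T}&&\text{to }E(s),\quad\text{for each } l\in[1:k_i-1],\\
&c_T\,s^{\alpha(i,k_i)}\,e^{j_{k_i}}&&\text{to }u(s).
\end{aligned}$$

Each row and each column of $E$ receives at most $d$ terms, as does each component of $u$ and $v$. This gives (3.2). Finally, let $\mathcal E$ be the set of the distinct numbers

$$p_i:=\sum_{l=0}^{k_i}\alpha(i,l)<(k_i+2)K^m\leqslant N.$$

2) We first claim that the only multiset of labels whose exponents add up to $p_i$ is $\{(i,0),\dots,(i,k_i)\}$. Such a multiset has at most $k_i+1<K$ elements, because each exponent exceeds $K^m$. Its multiplicities are therefore the $m$ lowest digits of $p_i$ in base $K$, which proves the claim.

Now expand

$$f(s)=\sum_{r\geqslant0}(u^0+u)^{\mathsf T}(\Pi E)^r\,\Pi\,(v^0+v)$$

into products of the elementary terms above. By the claim, a product that contributes to $f_{p_i}$ uses each label $(i,l)$ exactly once and uses no other label. The label $(i,0)$ occurs only in $v$. Hence the rightmost factor is $s^{\alpha(i,0)}e^{j_1}$, for some $T=\{j_1,\dots,j_{k_i}\}\in\mathcal T_i$.

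The vector $\Pi e^{j_1}$ is supported in the block of $j_1$. This block meets no other set of $\mathcal T_i$, and it meets $T$ only at $j_1$. The product thus vanishes unless its next elementary term is the term of $T$ with label $(i,1)$, which extracts $\Pi_{j_1j_1}=\sigma_{j_1}$. Repeating the argument at $j_2,\dots,j_{k_i}$ yields

$$f_{p_i}=\sum_{T\in\mathcal T_i}c_T\prod_{j\in T}\sigma_j .$$

Summing over $i$ gives (3.3). □

The coefficients $f_p$ with $p\notin\mathcal E$ contain the cross terms. We need not evaluate them, since the first $N$ coefficients together take only polynomially many values.

**Lemma 3.2 (separation)** *Let $F$ be a finite set of rationals depending only on $b$. There are a positive integer $Q=O(1)$ and a set $\mathcal G$ of $O(\nu^N)$ polynomials, computable in polynomial time, of degree less than $N$ and with coefficients in $Q^{-1}\mathbb Z$ of modulus $O(\nu)$, for which the following holds.*

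*Let $\nu$ be large, let $R\geqslant\nu^2$, and put*

$$s:=R^{-2},\qquad\delta:=R^{1-2N}. \tag{3.4}$$

*Let $\Pi$ be block diagonal with diagonal $\sigma\in\{0,1\}^\nu$, and suppose that $\Pi$, $u^0$ and $v^0$ have their entries in $F$. Then $\|\Pi E(s)\|\leqslant1/2$, and*

1) *if $\Phi(\sigma)=0$, some $\tau\in\mathcal G$ satisfies $|f(s)-\tau(s)|\leqslant\delta/2$;*

2) *if $\Phi(\sigma)\neq0$, every $\tau\in\mathcal G$ satisfies $|f(s)-\tau(s)|\geqslant\delta R/(2Q)$.*

Proof. The blocks have bounded size, so $\|\Pi\|=O(1)$. By (3.2), there is a complex disk of constant radius, centered at 0, on which $\|\Pi E(\cdot)\|\leqslant1/2$. On this disk $f$ is holomorphic and $O(\nu)$. Cauchy's estimates give a constant $C$ such that, for large $\nu$,

$$|f_p|\leqslant C\nu\quad\text{for }p<N,\qquad\Bigl|f(s)-\sum_{p<N}f_ps^p\Bigr|\leqslant C\nu s^N. \tag{3.5}$$

Since $E(0)=0$, only the powers $(\Pi E)^r$ with $r<N$ contribute to these $f_p$. Hence $Qf_p\in\mathbb Z$ for $p<N$, where $Q$ is the $(N+2)$th power of a common denominator of $F$.

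Let $\mathcal G$ be the set of polynomials $\tau(s)=\sum_{p<N}\tau_ps^p$ such that

$$Q\tau_p\in\mathbb Z,\qquad|\tau_p|\leqslant C\nu,\qquad c_\varnothing+\sum_{p\in\mathcal E}\tau_p=0.$$

1) If $\Phi(\sigma)=0$, the truncation of $f$ belongs to $\mathcal G$ by (3.3). Its error is at most $C\nu s^N=C\nu\delta/R\leqslant\delta/2$.

2) If $\Phi(\sigma)\ne0$, each $\tau\in\mathcal G$ differs from the truncation of $f$, again by (3.3). Let $p<N$ be the first index with $\tau_p\neq f_p$. Then

$$|f(s)-\tau(s)|\geqslant s^p\bigl(Q^{-1}-O(\nu s)\bigr)\geqslant\frac{s^{N-1}}{2Q}=\frac{\delta R}{2Q}.\qquad\square$$

### 3.2 Selecting columns

We now make the matrix $\Pi$ arise from a choice of columns. Let $B_a$ denote the blocks. Choose a *weight vector* $h$, that is, integers $h_a\in[0:|B_a|]$. A set $S\subseteq[1:\nu]$ is *balanced* if $|S\cap B_a|=h_a$ for all $a$.

Attach to the indices $j\in B_a$ distinct nodes $t_j\in[1:|B_a|]$. Let $V$ be the matrix with $\nu$ columns and with one row $(a,l)$ for each block $B_a$ and each $l\in[0:h_a-1]$, defined by

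$$V_{(a,l),j}:=\begin{cases}t_j^{\,l}&\text{if }j\in B_a\\0&\text{otherwise.}\end{cases}$$

For $j\in B_a$, put

$$u^0_j:=t_j^{\,h_a},\qquad v^0_j:=(-1)^{t_j-1}\binom{|B_a|}{t_j}.$$

The finite difference of order $|B_a|$ of a polynomial of smaller degree vanishes. Therefore

$$(Vv^0)_{(a,l)}=0^l. \tag{3.6}$$

If $S$ is balanced, $V_S$ is a direct sum of nonsingular Vandermonde matrices. Let $\Pi^S$ be the matrix of order $\nu$ whose rows in $S$ form $V_S^{-1}V$ and whose other rows vanish. It is block diagonal and satisfies $V\Pi^S=V$. Its diagonal is the indicator vector of $S$, because $\Pi^Se^j=e^j$ for $j\in S$.

The entries of $\Pi^S$, $u^0$ and $v^0$ lie in a finite set $F$ that depends only on $b$. Let $Q$ and $\mathcal G$ be given by lemma 3.2 for this set. Take an integer multiple $R\geqslant\nu^2$ of $Q$, define $s$ and $\delta$ by (3.4), and abbreviate

$$E:=E(s),\qquad\bar u:=u^0+u(s),\qquad\bar v:=v^0+v(s).$$

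For $\tau\in\mathcal G$, define

$$U:=\frac1\delta\begin{pmatrix}-V\bar v&V(I-E)\\ \delta-\tau(s)&\bar u^{\mathsf T}\end{pmatrix},\qquad g:=\begin{pmatrix}0\\1\end{pmatrix}. \tag{3.7}$$

The columns of $U$ are indexed by $[0:\nu]$. Its entries are integers, since $s^p/\delta$ is a multiple of $R$ for $p<N$. They have modulus $O(\nu R^{2N})$.

**Proposition 3.3 (gap for the least-squares solutions)** *Let $\nu$ be large, and let $z^J$ be defined by (2.2) and (3.7).*

1) *If $\Phi$ has no zero in $\{0,1\}^\nu$, then $\|z^J\|\leqslant\nu^2/R$ for all $h$, all $\tau\in\mathcal G$ and all $J\subseteq[0:\nu]$.*

2) *If $\Phi$ has a zero in $\{0,1\}^\nu$, then $z^J_0\geqslant\nu^{-3}$ for some $h$, some $\tau\in\mathcal G$ and some $J\subseteq[0:\nu]$.*

Proof. Fix $h$, $\tau$ and $J$, and put $S:=J\setminus\{0\}$. Write $z:=z^J=(z_0,z')$ and $y:=g-Uz=(y',y_*)$, where $y_*$ is the last component. Lemma 2.2 gives

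$$\|y\|^2+\|z\|^2=y_*\leqslant1. \tag{3.8}$$

The definition of $y$ and the first identity in (2.3) yield

$$V(I-E)z'-z_0V\bar v=-\delta y', \tag{3.9a}$$

$$\bigl((I-E)^{\mathsf T}V^{\mathsf T}y'+y_*\bar u\bigr)_j=\delta z_j\qquad\text{for }j\in S. \tag{3.9b}$$

Using (3.2), (3.8), $\delta\leqslant s$ and the bounded size of the blocks, we deduce

$$\|Vz'-z_0Vv^0\|_\infty=O(s), \tag{3.10a}$$

$$(V^{\mathsf T}y'+y_*u^0)_j=O(s)\qquad\text{for }j\in S. \tag{3.10b}$$

1) Suppose that $\Phi$ has no zero. It suffices to prove that $\|z\|=O(\nu/R)$.

*Case where $|S\cap B_a|>h_a$ for some $a$.* By (3.10b), the polynomial

$$t\mapsto\sum_{l<h_a}y'_{(a,l)}t^l+y_*t^{h_a}$$

is $O(s)$ at $h_a+1$ distinct points of $[1:b]$. Interpolation gives $y_*=O(s)$. Then $\|z\|=O(1/R)$ by (3.8).

In the remaining cases, $|S\cap B_a|\leqslant h_a$ for all $a$. Each block of $V_S$ is then injective and belongs to a finite family depending only on $b$. Since $\|VE\|=O(s)$, the matrix

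$$G:=\bigl(V(I-E)\bigr)_S$$

has a left inverse of norm $O(1)$. Hence (3.9a) gives

$$\|z\|=O\bigl(\sqrt\nu\,|z_0|+\delta\bigr).$$

It remains to show that $z_0=O(\sqrt\nu/R)$. This is clear if $0\notin J$, so assume that $0\in J$.

*Case where $|S\cap B_a|<h_a$ for some $a$.* The polynomial $\pi(t):=\prod_{j\in S\cap B_a}(t-t_j)$ has degree less than $h_a$ and coefficients $O(1)$. Combine the rows $(a,l)$ of (3.10a) with these coefficients. By (3.6),

$$\sum_{j\in S\cap B_a}z_j\,\pi(t_j)-z_0\,\pi(0)=O(s).$$

The sum vanishes and $|\pi(0)|\geqslant1$, so $z_0=O(s)$.

*Case where $S$ is balanced.* Now $G$ is square and $\|G^{-1}\|=O(1)$. Let $f$ be given by (3.1) with $\Pi=\Pi^S$, and define

$$x:=(I-\Pi^SE)^{-1}\Pi^S\bar v,\qquad \omega:=1+\frac{f(s)-\tau(s)}{\delta},$$

$$\xi:=(1,x),\qquad\eta:=(-G^{-\mathsf T}\bar u_S,\,1).$$

Both $\|\xi\|$ and $\|\eta\|$ are $O(\sqrt\nu)$.

From $x=\Pi^S(Ex+\bar v)$, we see that $x$ vanishes outside $S$ and that $V(I-E)x=V\bar v$. Moreover, $\bar u^{\mathsf T}x=f(s)$. Therefore

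$$U\xi=\omega g. \tag{3.11}$$

The definition of $\eta$ gives $\eta^{\mathsf T}U_S=0$. Multiplying (3.11) by $\eta^{\mathsf T}$ then gives $\eta^{\mathsf T}U_0=\omega$. Multiplying $g=y+Uz$ by $\eta^{\mathsf T}$, we obtain

$$1=\eta^{\mathsf T}y+\omega z_0. \tag{3.12}$$

Since $\Phi$ has no zero, point 2 of lemma 3.2 yields $|\omega|\geqslant R/(2Q)-1$. By (3.8) and (3.12), $z_0=O(\sqrt\nu/R)$.

2) Let $\sigma$ be a zero of $\Phi$ and let $S$ be its support. Take $h_a:=|S\cap B_a|$ and $J:=S\cup\{0\}$. Choose $\tau$ by point 1 of lemma 3.2, so that $\omega\in[1/2,3/2]$. The identities (3.11) and (3.12) still hold, since they only require that $S$ be balanced and that $0\in J$.

By (3.12), the Cauchy–Schwarz inequality and (3.8),

$$1\leqslant(\|\eta\|^2+\omega^2)(\|y\|^2+z_0^2)\leqslant O(\nu)\,y_* .$$

Next, (3.9a) reads $G(z_S-z_0x_S)=-\delta y'$, so $\|z-z_0\xi\|=O(\delta)$. Since $\xi$ vanishes outside $J$, (2.3) and (3.11) give $\xi^{\mathsf T}z=(U\xi)^{\mathsf T}y=\omega y_*$. Consequently,

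$$z_0\|\xi\|^2=\omega y_*+O(\sqrt\nu\,\delta).$$

As $\delta\leqslant R^{-3}\leqslant\nu^{-6}$, the right-hand side is at least a positive constant times $1/\nu$. Finally $\|\xi\|^2=O(\nu)$, so $z_0\geqslant\nu^{-3}$ for large $\nu$. □

### 3.3 The lower bound

The first point of the main result is unconditional. The second is its consequence under SETH.

**Theorem 3.4 (optimality of the base 2 in (1.3))**

1) *For all $k\geqslant1$ and $\varepsilon>0$, there are a constant $\gamma$ and a deterministic algorithm with the following properties. The algorithm receives a $k$-CNF formula on a sufficiently large number $\nu$ of variables and an integer $\Gamma\geqslant2$. In time $2^{\varepsilon\nu}(\nu+\log\Gamma)^{O(1)}$, it lists pairs $(M,\theta)$. Here $\theta$ is a positive integer, and $M\succeq I$ is a symmetric integer matrix of order $\nu+2$ with entries of modulus at most $(\nu\Gamma)^\gamma$. Moreover,*

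   - *if the formula is unsatisfiable, $\beta(M)\leqslant\theta$ for all the pairs;*
   - *if the formula is satisfiable, $\beta(M)>\Gamma\theta$ for some pair.*

2) *Assume SETH. Let $\varepsilon\in(0,1)$ and let $c$ be a positive integer. No algorithm can compute, for all symmetric positive definite integer matrices $M$ of order $n$ and bitlength $L$,*

   - *a number in $[\beta(M),\,2^{n^c}\beta(M)]$ in time $2^{(1-\varepsilon)n}L^{O(1)}$, or*
   - *a number in $[\beta(M),\,n^c\beta(M)]$ in time $2^{(1-\varepsilon)n}(n\|M\|_\infty)^{O(1)}$.*

Proof. 1) Apply lemma 2.1 with $\varepsilon/2$, and choose $b$ such that $\log_2(b+1)/b\leqslant\varepsilon/2$. For each polynomial $\Phi$, the number of weight vectors is at most

$$(b+1)^{\nu/b+kd+1}=O(2^{\varepsilon\nu/2}).$$

Put $n:=\nu+2$ and

$$R:=4Q\nu^5\Gamma. \tag{3.13}$$

For each triple $(\Phi,h,\tau)$, form $U$ and $g$ by (3.7), and set

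$$H:=1+\sum_{i,j}|U_{ij}|,\qquad\Lambda:=nHR,\qquad\theta:=2nH\nu^2.$$

Output $(M,\theta)$, where $M$ is the matrix of lemma 2.3. There are $2^{\varepsilon\nu}\nu^{O(1)}$ triples, and the entries of $M$ are polynomially bounded in $\nu\Gamma$. This gives the bounds on the time and on the entries.

If the formula is unsatisfiable, (2.4) and point 1 of proposition 3.3 give, for every pair,

$$\beta(M)\leqslant\Lambda\nu^2/R+nH\leqslant\theta.$$

If it is satisfiable, (2.4) and point 2 of proposition 3.3 give, for some pair,

$$\beta(M)\geqslant\Lambda\nu^{-3}\geqslant2\Gamma\theta.$$

2) Suppose that such an algorithm exists, and denote its output by $\hat\beta(M)$. Let $k$ be given by SETH for $\varepsilon/2$. Apply point 1 with $\varepsilon/3$, taking $\Gamma:=2^{n^c}$ in the first case and $\Gamma:=n^c$ in the second.

The formula is satisfiable if and only if $\hat\beta(M)>\Gamma\theta$ for some listed pair. In the first case $L$ is polynomial in $\nu$, and in the second case so is $\|M\|_\infty$. Satisfiability is thus decided in time

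$$2^{\varepsilon\nu/3}\,2^{(1-\varepsilon)(\nu+2)}\,\nu^{O(1)}=O\bigl(2^{(1-\varepsilon/2)\nu}\bigr),$$

which contradicts the choice of $k$. □

Two induced $\ell_p$ matrix norms differ by a factor at most $n$. Point 2 therefore also holds when $\beta$ is defined with any $\ell_p$ norm. It applies as well to the generalized LCP of [9], which contains (1.1).

## 4 Discussion

### 4.1 Recognition of P-matrices

The same least-squares solutions can be made to control the sign of a principal minor.

**Proposition 4.1 (recognition)** *Assume SETH and let $\varepsilon\in(0,1)$. No algorithm running in time $2^{(1-\varepsilon)n}L^{O(1)}$ can distinguish integer **P**-matrices of order $n$ from integer matrices of order $n$ that have a negative principal minor.*

Proof. Take the matrices $U$ in the proof of theorem 3.4, with $\Gamma=2$, and define

$$M':=\begin{pmatrix}I+U^{\mathsf T}U&U^{\mathsf T}g\\2\nu^3(e^0)^{\mathsf T}&1\end{pmatrix},$$

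where $e^0$ is the basis vector of the column index 0. This integer matrix has order $\nu+2$.

The principal minors that omit the last index are positive. By the Schur complement formula and (2.2), the minor on $J\subseteq[0:\nu]$ together with the last index is

$$\det(I+U_J^{\mathsf T}U_J)\,\bigl(1-2\nu^3z_0^J\bigr).$$

If the formula is unsatisfiable, proposition 3.3 and (3.13) give $2\nu^3|z^J_0|\leqslant2\nu^5/R<1$. Every $M'$ is then a **P**-matrix. If the formula is satisfiable, some $z_0^J$ is at least $\nu^{-3}$, and the corresponding minor is negative. The time count is that of theorem 3.4. □

The bound thus holds for recognizing any class that lies between $\mathbf P$ and the class of matrices with nonnegative principal minors. These classes include the sufficient matrices, and their recognition was shown to be coNP-hard in [15].

### 4.2 Existence of a solution

For an arbitrary matrix, the inequalities of the LCP can perform the equality test themselves.

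**Proposition 4.2 (solvability)** *Assume SETH and let $\varepsilon\in(0,1)$. For arbitrary integer data $(M,q)$ of order $n$ and bitlength $L$, the solvability of (1.1) cannot be decided in time $2^{(1-\varepsilon)n}L^{O(1)}$.*

Proof. For each polynomial $\Phi$ of lemma 2.1, use lemmas 3.1 and 3.2 with singleton blocks, $F=\{0,1\}$, $u^0=0$, $v^0=e$ and $R=Q\nu^2$. Write $E$, $u$ and $v$ for the values at $s$. For $\tau\in\mathcal G$, consider the LCP in $(x,x_+,x_-)\in\mathbb R^{\nu+2}$:

$$0\leqslant x\perp\delta^{-1}(e+v+Ex-x)\geqslant0, \tag{4.1a}$$

$$0\leqslant x_\pm\perp\bigl(1\pm\delta^{-1}(u^{\mathsf T}x-\tau(s))\bigr)\geqslant0. \tag{4.1b}$$

Its data are integers, polynomially bounded in $\nu$.

Let $x$ solve (4.1a), let $\sigma$ be the indicator vector of its support, and put $\Pi:=\operatorname{Diag}(\sigma)$. Then

$$x=\Pi(e+v+Ex). \tag{4.2}$$

Conversely, for any $\sigma\in\{0,1\}^\nu$ and large $\nu$, equation (4.2) has a unique solution. By (3.2), it satisfies $\|x\|_\infty=O(1)$ and $e+v+Ex>0$, so it solves (4.1a).

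For this solution, $u^{\mathsf T}x=f(s)$. The two conditions (4.1b) can be met if and only if $|f(s)-\tau(s)|\leqslant\delta$, in which case $x_+=x_-=0$ works. By lemma 3.2, one of these LCPs is solvable if and only if $\Phi$ has a zero. The time count is again that of theorem 3.4. □

### 4.3 Role of the condition number

Let $M$ be symmetric positive definite, with spectral condition number $\kappa$, and put $\beta_0:=\max(1,\|M^{-1}\|_\infty)$. Then

$$\beta_0\leqslant\beta(M)\leqslant2\sqrt{n\kappa}\,\beta_0. \tag{4.3}$$

The first inequality comes from $D=0$ and $D=I$. For the second, use (2.5) and note that $\|M_{JJ}^{-1}\|\leqslant\|M^{-1}\|\leqslant\beta_0$ and

$$M_{J^cJ}M_{JJ}^{-2}M_{JJ^c}\preceq\|M^{-1}\|\,M_{J^cJ}M_{JJ}^{-1}M_{JJ^c}\preceq\|M^{-1}\|\,M_{J^cJ^c}\preceq\kappa I.$$

Hence $\beta(M)$ can be approximated within a factor $O(\sqrt{n\kappa})$ in polynomial time.

Under SETH, some positive power of $\kappa$ must be lost even in time $2^{(1-\varepsilon)n}L^{O(1)}$. Indeed, take $\Gamma=\nu^2$ in the proof of theorem 3.4. The listed matrices then satisfy $\kappa\leqslant\nu^{3\gamma+2}$. With $\rho:=1/(6\gamma+4)$, which depends only on $\varepsilon$, one has $n\kappa^\rho\leqslant\Gamma$ for large $\nu$. An approximation within the factor $n\kappa^\rho$ would therefore decide satisfiability.

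### 4.4 Other models and remaining questions

The reductions are deterministic, so they adapt to other models of computation. Under the randomized form of SETH, the bounds hold for bounded-error algorithms, since each call can be repeated $O(\nu)$ times.

They also limit certificates. The nondeterministic SETH [2] states that, for every $\varepsilon>0$, there is a $k$ for which unsatisfiability of $k$-CNF formulas has no certificates verifiable in time $O(2^{(1-\varepsilon)\nu})$. In section 4.1, the formula is unsatisfiable exactly when all the listed matrices are **P**-matrices. Under that hypothesis, no characterization of $\mathbf P$ can therefore give every integer **P**-matrix a certificate verifiable in time $2^{(1-\varepsilon)n}L^{O(1)}$.

The lower bounds are conditional, and they leave room for savings of order $2^{o(n)}$. They concern the error bound factor valid for all $q$, not the possibly smaller best factor for one given $q$. They do not bound the cost of solving an LCP whose matrix is known to be in $\mathbf P$. Finally, the condition numbers of our symmetric matrices grow with $n$. We do not know whether the base 2 remains optimal for computing $\beta(M)$ exactly when $\kappa$ is bounded, or when $M$ is diagonally dominant.
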